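# CENTRALITY AND THE CURVATURE THRESHOLD IN NON-BAYESIAN SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

Molavi, Tahbaz-Salehi, and Jadbabaie (2018) showed that agents with unanimous, weakly separable learning rules learn the truth if the logarithmic curvature of their rules lies in $[-1,1]$. This paper shows that in their model, with finitely many states and conditionally independent signals, this interval is not tight on any strongly connected network. Every weight matrix admits an interval, wider at both ends, on which learning is almost sure and exponentially fast. We then find the exact boundary on networks with spectral gap at least $v/(1-v)^2$, where $v$ is the smallest eigenvector centrality among agents who may receive information. With two states, a bound $K$ on absolute curvature guarantees learning on such a network if and only if $K\le-\log(1-v)/v$. Over all finite state spaces, the same number is the exact threshold for local stability of the truth and for the absence of mislearning. Two counterexamples show that the almost-sure characterization needs both a mixing condition and a restriction on the number of states.

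KEYWORDS: Social networks, non-Bayesian learning, logarithmic curvature, eigenvector centrality.

## 1. INTRODUCTION

PEOPLE WHO HEAR conflicting opinions do not all reconcile them in the same way. Some take a hypothesis seriously as soon as one acquaintance believes it, while others discard it as soon as one acquaintance doubts it. A theory of social learning should say how much of either tendency a given society can tolerate and still discover the truth.

Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ, measured these tendencies by the *logarithmic curvature* of a learning rule. Their Theorem 7 states that unanimous, weakly separable rules lead to the truth when curvature lies in $[-1,1]$. The endpoints are the harmonic rule and the rule of DeGroot (1974). The theorem also asserts that learning can fail on some networks outside this interval. It does not say how much curvature a particular network can bear.

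This paper takes up that question. Our first result is that every network can bear more. For each weight matrix, the interval extends beyond both $-1$ and $1$, by margins that depend neither on the number of states nor on the signal distributions. Learning is exponentially fast throughout the larger interval.

We next locate the boundary. Let $v$ be the smallest eigenvector centrality among the agents who may receive information, and define

$$K^*(v)=\frac{-\log(1-v)}{v}=1+\frac v2+\frac{v^2}{3}+\cdots .$$

On every network, curvature above $K^*(v)$ can make learning impossible, and curvature below $-K^*(v)$ can make everyone certain of a false state. If the spectral gap is at least $v/(1-v)^2$, these bounds are exact. Within them, the truth is locally stable and mislearning has probability zero for every finite state space, and learning is almost sure with two states. The gap condition covers large expanders and, with equal weights, hypercubes and two-dimensional tori.

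Finally, we show that the two qualifications are needed. The formula can fail when the gap is a small multiple of $v$. With many states, the truth can also be driven out strictly inside the threshold, although agents never become certain of any false state. We do not determine the exact threshold for almost-sure learning in these two cases.

Our work builds on MTJ and on the linear model of Jadbabaie et al. (2012). The closest later paper is Oukaci, Rodríguez Farrés, and Cerquides (2026), who extended MTJ's theorem to time-varying rules while keeping curvature in $[-1,1]$. We relax their curvature bound when the weights stay bounded away from zero. They also allow vanishing weights, which we do not treat.

Several of our tools have earlier sources. The passage from curvature to concavity and the use of reciprocal beliefs are due to MTJ. Jadbabaie, Molavi, and Tahbaz-Salehi (2013) and Kayaalp et al. (2022) compared beliefs near the truth with products of random matrices in the linear model. We treat such products as partition functions of a directed polymer (see Comets (2017)) and use the rate function of Donsker and Varadhan (1975). Our slow-mixing example adapts the rare-stretch argument of Bodineau and Giacomin (2004) and Berger et al. (2014).

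Section 2 describes the model, Section 3 states the main results, and Section 4 gives the counterexamples. All proofs are in the Appendix.

## 2. SETUP

Agents $N=\{1,\dots,n\}$, with $n\ge2$, interact on a strongly connected directed network. The set $N_i$ contains $i$ and the agents she observes. The true state $\theta$ belongs to a finite set $\Theta$, and all probabilities are conditional on it.

At each date $t\ge1$, agent $i$ observes a signal $\omega_{it}$ from a finite set. In state $\hat\theta$, it has the full-support distribution $\ell_i^{\hat\theta}$. Signals are independent across agents and dates. For any two distinct states, some agent has different signal distributions in the two. We call $i$ *informed* if $\ell_i^{\hat\theta}$ depends on $\hat\theta$. Priors $\mu_{i0}$ have full support, and our counterexamples all work with uniform priors.

### 2.1. *Social Learning Rules*

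Agent $i$ forms an interim belief $\zeta_{it}$ from her neighbors' beliefs and then applies Bayes' rule:

$$\zeta_{it}(\hat\theta)=\frac{\psi_i(\mu_t(\hat\theta))}{\sum_{\tilde\theta}\psi_i(\mu_t(\tilde\theta))},\qquad \mu_{it+1}(\hat\theta)=\frac{\zeta_{it}(\hat\theta)\,\ell_i^{\hat\theta}(\omega_{it+1})}{m_{it}(\omega_{it+1})}.\tag{1}$$

Here $\mu_t(\hat\theta)=(\mu_{jt}(\hat\theta))_{j\in N}$, and $m_{it}=\sum_{\hat\theta}\zeta_{it}(\hat\theta)\ell_i^{\hat\theta}$ is her forecast of the next signal.

The function $\psi_i:(0,\infty)^n\to(0,\infty)$ is twice continuously differentiable and homogeneous of degree one, with $\psi_i(\mathbf 1)=1$. It depends only on the coordinates in $N_i$ and has positive partial derivatives in each of them. These are MTJ's unanimous, weakly separable rules. They may differ across agents.

Let $e_{ij}=\partial\log\psi_i/\partial\log x_j$. The *logarithmic curvature* of $\psi_i$ is

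$$\kappa_i^{(jl)}(x)=-\frac{1}{e_{ij}(x)e_{il}(x)}\,\frac{\partial^2\log\psi_i(x)}{\partial\log x_j\,\partial\log x_l},\qquad j\ne l\in N_i .$$

A bound on curvature always refers to all $i,j,l$, and $x$. The CES rule $\psi_i(x)=(\sum_ja_{ij}x_j^\xi)^{1/\xi}$ has constant curvature $\xi$.

DEFINITION 1: Agents *learn* if $\mu_{it}(\theta)\to1$ for all $i$. They *mislearn* if each agent's belief converges to a point mass and at least one of these masses is on a false state. The truth is *locally stable* if the probability of learning tends to one as $\min_i\mu_{i0}(\theta)\to1$.

### 2.2. *Centrality and Mixing*

The *weight matrix* $A$ has entries $a_{ij}=e_{ij}(\mathbf 1)$. It is stochastic and irreducible, with positive diagonal. The vector of *eigenvector centralities* is the probability vector $v$ satisfying $v'A=v'$. Write $\underline v=\min_jv_j$ and, for nonempty $J\subseteq N$, $v_J=\min_{j\in J}v_j$.

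Let $\operatorname{Var}(x)=\sum_jv_j(x_j-v'x)^2$. Define $\gamma$ and $\beta$ as the largest numbers such that, for all $x\in\mathbb R^n$,

$$\sum_iv_ix_i\big(x_i-(Ax)_i\big)\ge\gamma\operatorname{Var}(x),\qquad \operatorname{Var}(Ax)\le(1-\beta)\operatorname{Var}(x).$$

Both are positive. We call $\gamma$ the *spectral gap*. If $A$ is reversible, $\gamma$ is one minus its second-largest eigenvalue.

## 3. INFORMATION AGGREGATION

### 3.1. *Beyond the Harmonic and DeGroot Rules*

We begin with arbitrary networks and state spaces. Let $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$ and $h(\hat\theta)=\sum_jH^2(\ell_j^{\hat\theta},\ell_j^\theta)$. The latter is positive for every false state.

THEOREM 1: (a) *For every weight matrix $A$, there are $\varepsilon,c>0$, depending only on $A$, with the following property. If the rules have weight matrix $A$ and curvature in $[-1-\beta\underline v/96,\ 1+\varepsilon]$, then, for every finite state space and signal structure, almost surely*

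$$\limsup_{t\to\infty}\frac1t\log\mu_{it}(\hat\theta)\le-c\,h(\hat\theta)\quad\text{for all }i\text{ and all }\hat\theta\ne\theta .$$

(b) *The same conclusion holds for deterministic time-varying rules $\psi_{it}$ with curvature in $[-1-\varepsilon,1+\varepsilon]$ and weights $a_{ijt}\ge a>0$ for all $j\in N_i$. In this case, $\varepsilon$ and $c$ depend only on $n$ and $a$.*

Part (a) contains MTJ's Theorem 7(a) and widens its interval on every network. The extra room comes from independence. Independent signals create disagreement, and averaging that disagreement produces a drift toward the truth that can absorb some excess curvature.

The main difficulty is that the denominator of $\zeta_{it}$ can exceed one once curvature exceeds one, which breaks MTJ's supermartingale argument. We show that this loss can persist only if false states survive, and that their survival requires disagreement about the truth. For small $\varepsilon$, the drift generated by that disagreement exceeds the loss.

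### 3.2. *The Curvature Threshold*

The next result gives an explicit bound and separates the roles of its two sides.

THEOREM 2: *Suppose all informed agents belong to $J$, and let*

$$K=K^*(p),\qquad p=\min\left\{v_J,\ \frac{\sqrt{\gamma v_J}}{1+\sqrt{\gamma v_J}}\right\}.$$

(a) *If curvature is at most $K$, the truth is locally stable.*

(b) *If curvature is at least $-K$, agents mislearn with probability zero.*

(c) *If curvature lies in $[-K,K]$ and $|\Theta|=2$, agents learn almost surely and exponentially fast.*

Our converse strengthens parts (b) and (c) of MTJ's theorem from some networks to all networks, at an explicit level of curvature.

THEOREM 3: *Fix any weight matrix, any agent $j$, and any $K>K^*(v_j)$. There is a signal structure with two states and binary signals, in which only $j$ is informed, such that for all full-support priors:*

(a) *under the CES rules with $\xi=K$, agents learn with probability zero;*

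(b) *under the CES rules with $\xi=-K$, all agents become certain of the false state with positive probability.*

For intuition, suppose that $j$ has a small chance $\nu$ in each period of seeing a signal that nearly refutes the false state. Near the truth, such a signal multiplies society's odds on the false state by about $(1-v_j)^{1/\xi}$. Each period without it raises the log odds by about $\nu v_j$. The two effects cancel when $\xi=K^*(v_j)$.

Since $p=v_J$ whenever $\gamma\ge v_J/(1-v_J)^2$, the two theorems match on such networks.

COROLLARY 1: *Fix $A$ and $J$ with $\gamma\ge v_J/(1-v_J)^2$, and let $K>0$. Consider all rules with weight matrix $A$ and curvature in $[-K,K]$, and all signal structures whose informed agents belong to $J$. The following are equivalent:*

(i) $K\le-\log(1-v_J)/v_J$.

(ii) *With two states, agents always learn almost surely.*

(iii) *For every finite state space, the truth is always locally stable.*

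(iv) *For every finite state space, mislearning always has probability zero.*

On these networks, the tolerance for curvature therefore depends only on the least central potential source of information.

When $J=N$, the gap condition holds as soon as $\gamma\ge n/(n-1)^2$. This covers every complete network with $n\ge3$ in which agents use a common vector of weights, since then $\gamma=1$. It also covers the $k\times k$ torus with equal weights and $k\ge3$, where $\gamma=\frac45\sin^2(\pi/k)\ge16/(5n)$. For three equally weighted agents, the threshold is $3\log(3/2)\approx1.216$.

## 4. LIMITS OF THE THRESHOLD

### 4.1. *Slow Mixing*

The gap condition in Corollary 1 has the right order of magnitude.

PROPOSITION 1: *There is $c>0$ such that, for all large $n$ divisible by four, there are a symmetric weight matrix with $\gamma=c/n$ and a two-state signal structure under which the CES rules with $\xi=1+2/(5n)$ learn with probability zero.*

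Here all centralities equal $1/n$, and $\xi<1+1/(2n)<K^*(1/n)$. In the example, an uninformed group is weakly tied to an informed one. It absorbs the informed group's occasional large errors and retains them after that group has recovered.

### 4.2. *Many States*

Statement (ii) of Corollary 1 does not extend to all finite state spaces.

PROPOSITION 2: *Consider the complete network with $n\ge3$ and $a_{ij}=1/n$. There are a number $K<K^*(1/n)$, a common smooth rule with curvature in $[-K,K]$, a finite state space, and a signal structure such that, from uniform priors, $\mu_{it}(\theta)\to0$ for all $i$ with positive probability.*

By Theorem 2, the truth in this example is locally stable and would defeat each false state taken alone. Nor do the agents ever settle on a single false state. The truth loses to a changing mixture of alternatives.

## APPENDIX A: PROOFS

NOTATION: Products, powers, and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. We write $\psi=(\psi_i)_i$ and $M_K(x)=(Ax^K)^{1/K}$, so that $M_{-K}(x)=1/M_K(1/x)$. Expectation given the signals through date $t$ is $\mathbb E_t$. Monotonicity and homogeneity give $\min_jx_j\le\psi_i(xw)/\psi_i(w)\le\max_jx_j$. Symbols introduced within a proof are local to it.

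The first lemma is a rescaled form of MTJ's Lemmas A.9 and A.10.

LEMMA A.1: *Let $K>0$. If curvature is at most $K$, then $\psi\le M_K$. If it is at least $-K$, then $\psi\ge M_{-K}$.*

PROOF: Let $\phi(z)=\log\psi_i(e^z)$. Its gradient $e$ is a probability vector, so the rows of its Hessian sum to zero. Hence, for any $w$,

$$w'\nabla^2\phi\,w=\tfrac12\sum_{j\ne l}\kappa_i^{(jl)}e_je_l(w_j-w_l)^2\le K\operatorname{Var}_e(w).$$

The second derivative of $\chi(y)=\psi_i(y^{1/K})^K$ in direction $yw$ is $\chi(y)[K^{-1}w'\nabla^2\phi\,w-\operatorname{Var}_e(w)]\le0$. Thus $\chi$ lies below its tangent plane at $\mathbf 1$, which is $(Ay)_i$. For the second claim, apply the first to $1/\psi_i(1/x)$, which has the same weights and the opposite curvature. *Q.E.D.*

### *Proof of Theorem 1*

The positive constants $c$ and $C$ may change from line to line, but depend only on $n$, $\underline v$, and $\beta$. We start with $\varepsilon\le1$ and reduce it finitely many times in terms of these constants.

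For $x>0$, let $\bar x=v'x$, $\sigma(x)=\operatorname{Var}(x)/\bar x^2\le1/\underline v$, and $d(x)=\bar x\sigma(x)$. If $\sigma(x)\le\underline v/4$, then every $x_j/\bar x$ lies in $[1/2,3/2]$. Set $\eta=\underline v/16$, $\tau=\eta\beta/2$, and

$$W(x)=\log\bar x+\eta\sigma(x),\qquad V(x)=W(x)+\tau\sigma(x).$$

LEMMA A.2: (a) *If $y\le z$, then $\frac12\log(\bar z/\bar y)\le V(z)-V(y)\le\frac32\log(\bar z/\bar y)$.*

(b) *$V(Ax)\le W(x)-\tau\sigma(x)$ and $d(Ax)\le(1-\beta)d(x)$.*

(c) *For $k\in[1,2]$, $M_k(x)\ge Ax$ and $v'(M_k(x)-Ax)\le(k-1)d(x)$.*

(d) *The function $d$ is $C$-Lipschitz, and $d(y)\le(1+\beta/4)d(x)+C\sum_j(\sqrt{y_j}-\sqrt{x_j})^2$.*

(e) *If $L_1,\dots,L_n$ are independent, positive, finitely valued, and have mean one, then*

$$\mathbb EW(Lx)\le V(x)-c\sum_j\mathbb E(\sqrt{L_j}-1)^2 .$$

PROOF: Let $Q=\sum_jv_jx_j^2$. Both $x_j/\bar x$ and $Q/\bar x^2$ lie in $[0,1/\underline v]$. Therefore

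$$|\partial_j\sigma|=\frac{2v_j}{\bar x}\left|\frac{x_j}{\bar x}-\frac Q{\bar x^2}\right|\le\frac{2v_j}{\underline v\,\bar x},\qquad \partial_j^2\sigma=\frac{2v_j}{\bar x^2}-\frac{8v_j^2x_j}{\bar x^3}+\frac{6v_j^2Q}{\bar x^4}\le\frac{8v_j^2}{\underline v\,\bar x^2}.\tag{2}$$

The first bound puts $\partial_jV$ between $v_j/(2\bar x)$ and $3v_j/(2\bar x)$, which proves (a). Part (b) follows from $v'Ax=\bar x$ and $(\eta+\tau)(1-\beta)\le\eta-\tau$.

For (c), normalize $\bar x=1$. Jensen's inequality gives $M_k(x)\ge Ax$ and $v'M_k(x)\le(v'x^k)^{1/k}\le v'x^k$. Now use $x^k\le(2-k)x+(k-1)x^2$.

For (d), the Lipschitz property follows from (2). Normalize $\bar x=1$ and let $r^2=\sum_j(\sqrt{y_j}-\sqrt{x_j})^2$, so that $\|y-x\|\le C(r+r^2)$. If $r$ is below a small constant, then $\bar y\in[1/2,2]$. On this region $\sqrt d$ is Lipschitz, so $\sqrt{d(y)}\le\sqrt{d(x)}+Cr$, and squaring gives the claim. Otherwise, the Lipschitz property gives $d(y)\le d(x)+Cr^2$.

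For (e), the second bound in (2) shows that $\frac12\log\bar x+\eta\sigma(x)$ is concave in each coordinate separately. Put $p_j=v_jx_j/\bar x$ and $Y_j=1-p_j+p_jL_j$. By independence, we may apply Jensen's inequality one coordinate at a time. For every $j$, this gives

$$\mathbb EW(Lx)\le W(x)+\tfrac12\mathbb E\log\sum_kp_kL_k\le W(x)+\tfrac12\mathbb E\log Y_j .$$

We have $\log Y_j\le Y_j-1-(\sqrt{Y_j}-1)^2$. Since $Y_j\le\max\{1,L_j\}$, we also have $|\sqrt{Y_j}-1|\ge p_j|\sqrt{L_j}-1|/2$. Hence

$$\mathbb EW(Lx)\le V(x)-\tau\sigma(x)-\tfrac18p_j^2\,\mathbb E(\sqrt{L_j}-1)^2.$$

Either $p_j\ge\underline v/2$ or $\sigma(x)>\underline v/4$. Because $\mathbb E(\sqrt{L_j}-1)^2\le2$, averaging over $j$ proves (e). *Q.E.D.*

Let $K=1+\tau/3=1+\beta\underline v/96$. By Lemma A.1, $M_{-K}\le\psi\le M_{1+\varepsilon}$. Define $u_t=1/\mu_t(\theta)$ and

$$D_t=\sum_{\hat\theta}d(\mu_t(\hat\theta)),\qquad F_t=\sum_jH^2(m_{jt},\ell_j^\theta),\qquad I_t=\sum_j\sum_{\hat\theta}\zeta_{jt}(\hat\theta)h(\hat\theta).$$

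Note that $D_t\le1/\underline v$, whatever the size of $\Theta$.

*Step 1: Beliefs in the true state.* Fix $t$ and define the nonnegative vectors

$$E=\sum_{\hat\theta}\big[M_{1+\varepsilon}(\mu_t(\hat\theta))-A\mu_t(\hat\theta)\big],\qquad \delta=\sum_{\hat\theta}\big[M_{1+\varepsilon}(\mu_t(\hat\theta))-\psi(\mu_t(\hat\theta))\big].$$

The denominator of $\zeta_{it}$ in (1) is $Z_i=1+E_i-\delta_i>0$. By Lemma A.2(c), $E_i\le e:=\varepsilon D_t/\underline v$. In particular, $\Delta_t:=\sum_i\delta_i\le C$.

Let $y=M_K(u_t)$. Parts (a)–(c) of the lemma give $V(y)\le W(u_t)-\tau\sigma(u_t)/2$. Since $1/\zeta_t(\theta)\le Zy\le(1+e)y-\delta y$, part (a) also gives

$$V(1/\zeta_t(\theta))\le V(y)+e-\frac{\sum_iv_iy_i\delta_i}{2(1+e)\bar y}.$$

If $\sigma(u_t)\le\underline v/4$, then $y_i/\bar y\ge1/3$ and the fraction is at least $c\Delta_t$. Otherwise, $\Delta_t\le C\sigma(u_t)$.

Finally, $u_{t+1}=L/\zeta_t(\theta)$, where the variables $L_j=m_{jt}(\omega_{jt+1})/\ell_j^\theta(\omega_{jt+1})$ are conditionally independent with mean one. Part (e) yields

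$$\mathbb E_tW(u_{t+1})\le W(u_t)-c\big(\sigma(u_t)+\Delta_t+F_t\big)+C\varepsilon D_t.\tag{3}$$

*Step 2: Disagreement.* We have

$$\sum_{\hat\theta}|\zeta_{it}(\hat\theta)-(A\mu_t(\hat\theta))_i|\le|Z_i-1|+E_i+\delta_i\le2(E_i+\delta_i).$$

For small $\varepsilon$, parts (b) and (d) therefore imply $\sum_{\hat\theta}d(\zeta_t(\hat\theta))\le(1-\beta/2)D_t+C\Delta_t$.

Next, use the pointwise bound $\ell_j^\theta\le2m_{jt}+2\big(\sqrt{\ell_j^\theta}-\sqrt{m_{jt}}\big)^2$, the fact that $H^2\le2$, and Bayes' rule. They give

$$\mathbb E_tH^2(\mu_{jt+1},\zeta_{jt})\le2\sum_{\hat\theta}\zeta_{jt}(\hat\theta)H^2(\ell_j^{\hat\theta},m_{jt})+4H^2(m_{jt},\ell_j^\theta).$$

By the triangle inequality for $H$, the sum of these bounds over $j$ is at most $4I_t+8F_t$. Part (d) now gives

$$\mathbb E_tD_{t+1}\le(1-\beta/4)D_t+C(\Delta_t+F_t+I_t).\tag{4}$$

Let $U_t=W(u_t)+B\varepsilon D_t\ge0$, where $B\beta/4$ equals the constant $C$ in (3). For small $\varepsilon$, (3) and (4) imply

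$$\mathbb E_tU_{t+1}\le U_t-c\sigma(u_t)+C\varepsilon I_t.\tag{5}$$

*Step 3: Beliefs in a false state.* Fix $\hat\theta\ne\theta$. Let $x_t=\mu_t(\hat\theta)/\mu_t(\theta)$ and $x^+=\zeta_t(\hat\theta)/\zeta_t(\theta)$. We claim that $V(x^+)\le W(x_t)+C\sigma(u_t)$.

Drop the date and write $w=1/u$, so that $x^+=\psi(xw)/\psi(w)$. By homogeneity, we may take $\bar x=\bar u=1$. Put $s=\sqrt{\sigma(u)}$ and $r=\sqrt{\sigma(x)}$. If $s^2>\underline v/4$, the claim follows from $\|x^+\|\le1/\underline v$ and $W(x)\ge0$.

Otherwise, $|u_j-1|+|w_j-1|\le Cs$ and $|x_j-1|\le Cr$. Using part (c) and bounding covariances under the weights $(a_{ij})_j$, we obtain

$$\frac1{\psi_i(w)}\le(Au)_i+Cs^2\le\frac1{(Aw)_i}+Cs^2,$$

$$\psi_i(xw)\le(Ax)_i(Aw)_i+Crs+C\varepsilon(r^2+s^2).$$

All these terms are bounded, so $x^+\le Ax+C(\varepsilon r^2+rs+s^2)\mathbf 1$. By parts (a) and (b),

$$V(x^+)\le W(x)-\tau r^2+C(\varepsilon r^2+rs+s^2).$$

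This proves the claim for small $\varepsilon$. Applying part (e) with $L_j=\ell_j^{\hat\theta}/\ell_j^\theta$ gives

$$\mathbb E_tW(x_{t+1})\le W(x_t)-ch(\hat\theta)+C\sigma(u_t).\tag{6}$$

*Step 4: Conclusion.* Signal distributions have full support, so the martingale differences of $U_t$ and $W(x_t)$ are bounded. Their time averages therefore vanish almost surely. Let $\rho=\limsup_TT^{-1}\sum_{t<T}\sigma(u_t)<\infty$. By (6),

$$\limsup_tW(x_t)/t\le C\rho-ch(\hat\theta).\tag{7}$$

Since $\zeta_{jt}(\hat\theta)\le\|x_t\|$, interim beliefs vanish on every state with $h(\hat\theta)>C\rho/c$. Hence $\limsup_tI_t\le nC\rho/c$. Averaging (5) and using $U_t\ge0$ then gives $\rho\le C\varepsilon\rho$. For small $\varepsilon$, this forces $\rho=0$, and (7) proves part (a) of the theorem.

For part (b), take limits of $n^{-1}\mathbf 1'A_T\cdots A_t$ along a diagonal subsequence of $T$. This gives probability vectors with $v_{t+1}'A_t=v_t'$, which are MTJ's Kolmogorov centralities. Their entries are at least $a^n$. Some link $j\in N_i$ has $|x_i-x_j|\ge(\max x-\min x)/n$, so

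$$\operatorname{Var}_{v_t}(x)-\operatorname{Var}_{v_{t+1}}(A_tx)=\sum_iv_{it+1}\operatorname{Var}_{(a_{ijt})_j}(x)\ge\frac{a^{n+2}}{n^2}\operatorname{Var}_{v_t}(x).$$

Compute means and variances with $v_t$ before the date-$t$ aggregation and with $v_{t+1}$ after it. Lemma A.2 and Steps 1–4 then hold as written, with $\underline v=a^n$ and $\beta=a^{n+2}/n^2$. Taking also $\varepsilon\le\tau/3$ completes the proof. *Q.E.D.*

### *Proof of Theorem 2*

LEMMA A.3: *Let $p\in(0,1)$ and $K=K^*(p)$.*

(a) *For $x\ge0$, $\log(1-p+px^K)\le Kp(x-1)$, with equality only at $x=0$ and $x=1$.*

(b) *Let $L$ be positive, finitely valued, and nonconstant, with mean one. For every $q\in[0,1]$,*

$$G(q):=\mathbb E\log(1-q+qL^K)<\frac p{(1-p)^2}\big(\sqrt p-\sqrt q\big)_+^2 .$$

PROOF: Comparing power series gives $1/(1-p/2)\le K<1/(1-p)$.

(a) The right side minus the left side vanishes at $0$ and $1$. Its derivative has the sign of $f(x)=1-p+px^K-x^{K-1}$. This function decreases up to $(K-1)/(pK)<1$ and increases afterward. Also, $f(0)>0=f(1)$. Its signs are thus positive, negative, and positive, with the last change at $1$. The claim follows.

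(b) If $p\le q<1$, then $K\le K^*(q)$. Power means increase with their order, so (a), applied at $q$, gives $\log(1-q+qx^K)<Kq(x-1)$ for positive $x\ne1$. This also holds for $q=1$. Hence $G(q)<0$ for $q\ge p$.

For $q<p$, let $r=q(1-p)/(p(1-q))<1$. Part (a) can be written as $\log(1+px^K/(1-p))\le Kpx$. Taking $x=r^{1/K}L$ gives

$$G(q)\le\Gamma(q):=\log(1-q)+Kp\,r^{1/K},\qquad\Gamma(p)=0.$$

For $0<q<p$, use $1-p+pr\ge r^p$ and $1/K\le1-p/2$ to obtain

$$-(1-q)\Gamma'(q)=1-(1-p+pr)r^{1/K-1}\le1-r^{p/2}\le\frac p2\log\frac1r .$$

Moreover,

$$\log\frac1r=\int_q^p\frac{ds}{s(1-s)}\le\frac{\log(p/q)}{1-p}<\frac{2(\sqrt{p/q}-1)}{1-p}.$$

Thus $-\Gamma'(q)<p(1-p)^{-2}(\sqrt{p/q}-1)$. Integrating from $q$ to $p$ proves (b), including at $q=0$. *Q.E.D.*

Let $L_t$ be i.i.d. positive, finitely valued random vectors. Define

$$B_t=\operatorname{diag}(L_t^K)A,\qquad\Pi_t=B_t\cdots B_1 .$$

The theorem of Furstenberg and Kesten (1960) states that, for i.i.d. matrices with integrable log norm, $t^{-1}\log\|\Pi_t\|$ converges almost surely to $\Lambda=\lim_tt^{-1}\mathbb E\log\|\Pi_t\|$. Since $A^n$ is strictly positive, every coordinate of $\Pi_t\mathbf 1$ has this growth rate. The same is true of products begun at any later date. We repeatedly use the implication

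$$x_s\le e^\alpha L_sM_K(x_{s-1})\ \text{ for }1\le s\le t\quad\Longrightarrow\quad x_t\le e^{\alpha t}(\Pi_tx_0^K)^{1/K},\tag{8}$$

and its counterpart with both inequalities reversed.

LEMMA A.4: *Let $K$ be as in Theorem 2. Suppose the coordinates of $L_t$ are independent, have mean one, equal one outside $J$, and are not all constant. Then $\Lambda<0$.*

PROOF: Let $P$ be the law of a stationary Markov chain $\pi=(\pi_1,\dots,\pi_T)$ with transition matrix $A$. Reversing the labels of dates shows that $v'\Pi_T\mathbf 1$ has the same law as

$$Z=\sum_\pi P(\pi)\prod_{t=1}^TL_{\pi_tt}^K .$$

Given the array $L=(L_{jt})$, draw $\pi$ with probability $P(\pi)\prod_tL_{\pi_tt}^K/Z$. Let $Q$ be the resulting marginal law of $\pi$. Let $X_{jt}=\mathbb I\{\pi_t=j\}$ and $q_{jt}=\mathbb EX_{jt}$. Writing $I$ for mutual information and $\mathrm{KL}$ for relative entropy, we have the identity

$$\mathbb E\log Z=\sum_{j,t}\mathbb E[X_{jt}\log L_{jt}^K]-I(\pi;L)-\mathrm{KL}(Q\|P).$$

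The entries of $L$ are independent, so subadditivity of conditional entropy gives $I(\pi;L)\ge\sum_{j,t}I(X_{jt};L_{jt})$. Jensen's inequality, applied conditionally on $L_{jt}$, gives

$$\mathbb E[X_{jt}\log L_{jt}^K]-I(X_{jt};L_{jt})\le G_j(q_{jt}),\qquad G_j(q):=\mathbb E\log(1-q+qL_{j1}^K).$$

Put $q_j^T=T^{-1}\sum_tq_{jt}$. Since each $G_j$ is concave,

$$\mathbb E\log Z\le T\sum_jG_j(q_j^T)-\mathrm{KL}(Q\|P).$$

For any vector $u>0$, the product $\prod_{t<T}u_{\pi_{t+1}}/(Au)_{\pi_t}$ has $P$-expectation one. The $Q$-expectation of its logarithm is therefore at most $\mathrm{KL}(Q\|P)$. Hence

$$\mathrm{KL}(Q\|P)\ge T\sum_jq_j^T\log\frac{u_j}{(Au)_j}-\log\frac{\max u}{\min u}.$$

Let $q$ be a limit point of $q^T$. Using $\log x\le x-1$, we obtain, for every $u>0$,

$$\Lambda\le\sum_jG_j(q_j)-\sum_jq_j\left(1-\frac{(Au)_j}{u_j}\right).$$

Let $u$ decrease to $w=\sqrt{q/v}$. The last sum tends to $\sum_jv_jw_j(w_j-(Aw)_j)\ge\gamma\operatorname{Var}(w)$. Since $v'w^2=1$, we have $b:=v'w\le1$ and

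$$\operatorname{Var}(w)=\sum_jv_j(1-bw_j)^2\ge\sum_jv_j(1-w_j)_+^2 .$$

Consequently,

$$\Lambda\le\sum_j\Big[G_j(q_j)-\gamma\big(\sqrt{v_j}-\sqrt{q_j}\big)_+^2\Big].\tag{9}$$

If $L_{j1}$ is constant, then $G_j=0$. Otherwise $v_j\ge v_J\ge p$, so $(\sqrt p-\sqrt{q_j})_+\le\sqrt{p/v_j}\,(\sqrt{v_j}-\sqrt{q_j})_+$. The definition of $p$ ensures that $p^2/((1-p)^2v_j)\le\gamma$. By Lemma A.3(b), the $j$th term of (9) is then strictly negative. *Q.E.D.*

LEMMA A.5: *Suppose $|\Theta|=2$ and $M_{-K}\le\psi\le M_K$ for some $K>0$. Let $x_t$ be the vector of odds of either state against the other. For any $R,\delta>0$, some finite sequence of signal profiles takes every $x_0$ with $\|x_0\|\le R$ to odds with norm below $\delta$.*

PROOF: Choose a signal profile whose likelihood ratios satisfy $L\le\mathbf 1$ and $L\ne\mathbf 1$. Under this profile, $x_{t+1}\le L\Phi(x_t)$, where

$$\Phi(x)=M_K\big(x/(\mathbf 1+x)\big)\,M_K(\mathbf 1+x).$$

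The map $\Phi$ is continuous and increasing on $[0,\infty)^n$. It satisfies $\Phi_i(x)\le\|x\|$, with equality only if $x_j=\|x\|$ for all $j\in N_i$. The iterates of $L\Phi$ from $R\mathbf 1$ thus decrease to a fixed point $x^*$.

Suppose $x^*\ne0$. An agent attaining $\|x^*\|$ must have $L_i=1$, and all her neighbors must attain it too. Strong connectivity then gives $L=\mathbf 1$, a contradiction. *Q.E.D.*

*Proof of Part (a).* For a false state $\hat\theta$, let $x_t=\mu_t(\hat\theta)/\mu_t(\theta)$ and $L_{jt}=\ell_j^{\hat\theta}(\omega_{jt})/\ell_j^\theta(\omega_{jt})$. Lemma A.1 gives

$$x_{t+1}\le L_{t+1}M_K(x_t)\big/\min_j\mu_{jt}(\theta).\tag{10}$$

By Lemma A.4, we can choose $\alpha>0$ such that $e^{\alpha t}\|\Pi_t\mathbf 1\|^{1/K}\to0$ almost surely for every false state. Let $R$ be the supremum of these quantities over $t\ge0$ and all false states. It is almost surely finite and does not depend on the priors.

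Suppose all initial odds are at most $\delta$. On the event $|\Theta|\delta R\le e^\alpha-1$, induction using (8) and (10) shows that $\min_j\mu_{jt}(\theta)\ge e^{-\alpha}$ at every date. Hence all odds vanish on this event, whose probability tends to one as $\delta\to0$.

*Proof of Part (b).* Fix $(\theta_1,\dots,\theta_n)\ne(\theta,\dots,\theta)$ and consider the event that $\mu_{it}(\theta_i)\to1$ for all $i$. Let $x_{it}=\mu_{it}(\theta_i)/\mu_{it}(\theta)$ and $L_{it}=\ell_i^{\theta_i}(\omega_{it})/\ell_i^\theta(\omega_{it})$. On this event, $\liminf_tx_{it}\ge1$. For every $\alpha>0$, Lemma A.1 also gives, at all large dates,

$$x_{it+1}\le e^\alpha\,\psi_i(\mu_t(\theta_i))\,L_{it+1}\,M_K(x_t)_i,$$

where $\psi_i(\mu_t(\theta_i))\le1$. If some $L_{it}$ is nonconstant, Lemma A.4 and (8) imply $x_t\to0$ almost surely on the event. The event is therefore null.

Otherwise, $L_t=\mathbf 1$. The states $\theta_i$ cannot all coincide, since every false state is distinguished from $\theta$ by some agent. Hence there is a link $j\in N_i$ with $\theta_j\ne\theta_i$, and eventually $\psi_i(\mu_t(\theta_i))\le b$ for some $b<1$. Multiplying row $i$ of the irreducible stochastic matrix $A$ by $b^K$ makes its spectral radius less than one. Taking $\alpha$ small again gives $x_t\to0$, a contradiction.

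*Proof of Part (c).* Use the notation of part (a). By Lemma A.1 and Minkowski's inequality,

$$x_{t+1}\le L_{t+1}M_K(\mathbf 1+x_t)\le L_{t+1}\big(\mathbf 1+M_K(x_t)\big).$$

Iterating, again with Minkowski's inequality, gives $\|x_t\|\le C\sum_{s=0}^t\|B_t\cdots B_{s+1}\|^{1/K}$ for a constant $C$. This sum has the law of a partial sum of $\sum_{k\ge0}\|B_1\cdots B_k\|^{1/K}$. The series converges almost surely: the Furstenberg–Kesten theorem, applied to transposes, gives these products the same exponent $\Lambda<0$. Hence $(x_t)$ is tight, and Fatou's lemma gives $\liminf_t\|x_t\|<\infty$ almost surely.

By Lemma A.5, part (a), and the Markov property, the conditional probability of learning is at least some $c(R)>0$ whenever $\|x_t\|\le R$. Almost surely, it therefore does not tend to zero. By Lévy's zero–one law, it converges to the indicator of learning, so agents learn almost surely. Finally, (8) and (10) give $\limsup_tt^{-1}\log\|x_t\|\le\Lambda/K<0$. *Q.E.D.*

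### *Proof of Theorem 3*

Give agent $j$ the distributions $\ell_j^\theta=(\nu,1-\nu)$ and $\ell_j^{\hat\theta}=(\nu b,1-\nu b)$. Her likelihood ratio $L_{jt}$ is $b$ with probability $\nu$, and $b_+=(1-\nu b)/(1-\nu)$ otherwise. All other likelihood ratios equal one. Define

$$f(q)=\log(1-q+qb^K)+Kq(1-b).$$

Since $K>K^*(v_j)$, we can fix $b\in(0,1)$ with $f(v_j)>0$.

We first show that $\Lambda>0$ for small $\nu$. Let $y_t=\Pi_t\mathbf 1$ and $q_t=v_j(Ay_t)_j/v'y_t\in[0,1]$. Uniformly in $t$,

$$\mathbb E_t\log\frac{v'y_{t+1}}{v'y_t}=\mathbb E_t\log(1-q_t+q_tL_{jt+1}^K)=\nu f(q_t)+O(\nu^2).$$

Let $t\ge R$. With probability at least $1-R\nu$, the last $R$ periods contain no rare signal. In that case,

$$A^Ry_{t-R}\le y_t\le b_+^{KR}A^Ry_{t-R}.$$

Since $A^R\to\mathbf 1v'$, choosing $R$ large and then $\nu$ small makes $q_t$ uniformly close to $v_j$ on this event. The function $f$ is continuous and bounded, so $\mathbb Ef(q_t)\ge f(v_j)/2$ for all $t\ge R$. Hence $\Lambda>0$ for small $\nu$.

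Fix $0<\alpha<\Lambda/K$ and let $x_t=\mu_t(\hat\theta)/\mu_t(\theta)$.

*Proof of Part (a).* With $\xi=K$, we have $x_{t+1}\ge\min_i\mu_{it}(\theta)\,L_{t+1}M_K(x_t)$. If agents learn, the first factor eventually exceeds $e^{-\alpha}$. Outside a null set, the reverse form of (8) then gives $\|x_t\|\to\infty$, which contradicts learning.

*Proof of Part (b).* With $\xi=-K$, we have $x_{t+1}\ge\min_i\mu_{it}(\hat\theta)\,L_{t+1}M_K(x_t)$. The sequence $e^{-\alpha t}\min_i(\Pi_t\mathbf 1)_i^{1/K}$ diverges almost surely, so its infimum is positive. Suppose $\min_ix_{i0}$ is large enough. Induction then shows that, with probability at least one half, $\min_i\mu_{it}(\hat\theta)\ge e^{-\alpha}$ at all dates and $\min_ix_{it}\to\infty$. By Lemma A.5, applied to $1/x_t$, such odds are reached with positive probability from any full-support priors. *Q.E.D.*

### *Proof of Proposition 1*

Divide the agents into an uninformed group of size $n/4$ and an informed group of size $3n/4$. Let

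$$A=(1-\lambda)A_0+\lambda\mathbf 1\mathbf 1'/n,\qquad\lambda=c/n,$$

where $A_0$ averages uniformly within groups. Then $A$ is symmetric and $\gamma=\lambda$.

Give each informed agent the binary signal from the preceding proof, with likelihood ratio $L$. Let $h=\mathbb E[L\log L]$ and $s=\operatorname{Var}L$, so that $h\le s$. As $b\to0$ and then $\nu\to0$, we have $h/s\to1$. Fix $b$ and $\nu$ with $h/s>5/6$, and put

$$\sigma^2=4s/3,\qquad m=2s/3-2h/5.$$

Then $m>0$ and $4m/\sigma^2<1$.

Let $Y_t$ be the average of $L_{jt}^\xi$ over the informed group. It is bounded away from zero and infinity. A Taylor expansion shows that $\log Y_t$ has mean $-m/n+o(1/n)$, variance $\sigma^2/n+o(1/n)$, and third absolute moment $O(n^{-3/2})$.

On vectors that are constant within groups, $A\operatorname{diag}(L_t^\xi)$ acts as

$$\begin{pmatrix}1-3\lambda/4&3\lambda/4\\ \lambda/4&1-\lambda/4\end{pmatrix}\begin{pmatrix}1&0\\0&Y_t\end{pmatrix}.$$

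Let $Z_T$ be the upper-left entry of a product of $T$ such matrices. This entry is supermultiplicative, so the exponent $\Lambda$ for $K=\xi$ satisfies $\Lambda\ge T^{-1}\mathbb E\log Z_T$. Keep only the paths that enter the informed group at most once. With $S_t=\sum_{k\le t}\log Y_k$, this gives

$$Z_T\ge(1-\lambda)^T\Big[1+\frac{3\lambda^2}{16}\sum_{0\le k<t<T}e^{S_t-S_k}\Big].$$

Take $T=\tau n$, where $\tau\ge2$ is an integer. Let $X_n$ be the average of $S_t-S_k$ over $0\le k<n$ and $T-n\le t<T$. By Jensen's inequality, the bracket is at least $1+3c^2e^{X_n}/16$.

By Lyapunov's central limit theorem, $X_n$ converges in law to a normal variable $X$ with mean $-m(\tau-1)$ and variance $\sigma^2(\tau-4/3)$. Therefore

$$\liminf_n\mathbb E\log Z_T\ge-c\tau+(\log2)\,\mathbb P\big(X>\log(16/(3c^2))\big).$$

Choose $\tau=\lceil2\log(1/c)/m\rceil$. As $c\to0$, the probability is $c^{4m/\sigma^2+o(1)}$, whereas $c\tau=c^{1+o(1)}$. The right side is thus positive for some fixed small $c$. Hence $\Lambda>0$ for large $n$, and the proof of Theorem 3(a) applies. *Q.E.D.*

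### *Proof of Proposition 2*

*The rule.* In this proof, let $v=1/n$ and $K_0=K^*(v)$. Define

$$g_0(x)=K_0^{-1}\log(1-v+vx^{K_0})\quad\text{for }x\in[0,1],\qquad g_0(1/x)=-g_0(x).$$

Then $g_0(0)=-v$ and $g_0(\infty)=v$. By Lemma A.3(a), the function $s(z)=g_0(1/(1-z))-vz$ is positive on $(0,1)$. Also, $s(0)=s'(0)=0$ and $s''(0)=v(1-K_0(1-v))>0$.

We smooth $g_0$ and make it slightly asymmetric. For small $\varepsilon>0$, let

$$r(y)=(K_0-2\varepsilon-\varepsilon\tanh y)\big(\sqrt{y^2+\varepsilon^2}-\varepsilon\big),$$

$$q(y)=\frac{ve^{-r(y)}}{1-v+ve^{-r(y)}},\qquad g(x)=\int_0^{\log x}q(y)\,dy .$$

We have $|r'|\le K:=K_0-\varepsilon/2$ and $q\le q(0)=v$. By dominated convergence, $g\to g_0$ uniformly as $\varepsilon\to0$. Since $r(y)<r(-y)$ for $y>0$, the number $\delta=g(\infty)+g(0)$ is positive.

Let every agent use $\psi(x)=G\exp g(x_1/G)$, where $G$ is the geometric mean of $x_2,\dots,x_n$. All weights equal $1/n$. The curvature is $-r'$ for pairs containing agent 1, and $r'q/(1-q)$ for other pairs. It therefore lies in $[-K,K]$.

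*The signals.* There are false states $1,\dots,R$, with $R\ge3$, and signals $0,1,\dots,R$. Only agent 1 is informed. Each signal $k\ge1$ has probability $\nu$ in the true state, $\nu b^2$ in false state $k$, and $\nu b$ in every other false state. Signal $0$ takes the remaining probability.

All agents share an interim belief, which evolves by

$$\zeta_{t+1}(\hat\theta)\propto\zeta_t(\hat\theta)\exp g\big(\ell_1^{\hat\theta}(\omega_{1t+1})/m_{1t}(\omega_{1t+1})\big).$$

Let $z$ be this belief conditioned on the false states, and define

$$U=\frac1R\sum_{k=1}^R\log\frac{\zeta(k)}{\zeta(\theta)},\qquad\mathcal H=-\sum_kz_k\log z_k,\qquad Y_k=\log\frac{z_k}{1-z_k}.$$

Write $\mathcal D$ for the expected one-period change divided by $\nu$, evaluated in the limit $\zeta(\theta)\to0$ with $z$ fixed. In this limit, signal $0$ leaves $z$ unchanged. Signal $k\ge1$ multiplies $z_k$ by $e^{-d_k}$, after which $z$ is renormalized, where

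$$d_k=g(1/\chi_k)-g(b/\chi_k)\in[0,1],\qquad\chi_k=1-(1-b)z_k .$$

The constants $c_1,c_2,c_3,C_1$ below depend only on $n$. We choose $R$ first, then $\varepsilon$, then a cutoff $B$, and finally $b$ and $\nu$. Terms $o(1)$ vanish uniformly in $z$ as $\varepsilon,b,\nu\to0$ with $R$ fixed.

*Drift of $U$.* Signal $0$ contributes $vR+o(1)$. Signal $k\ge1$ contributes at least $(1-1/R)g(1/\chi_k)+g(0)/R-g(\infty)$. Summing gives

$$\mathcal DU\ge\Big(1-\frac1R\Big)\Big(v+\sum_ks(z_k)\Big)-v-o(1)\ge\frac12\sum_ks(z_k)-\frac1R.\tag{11}$$

*Drift of $\mathcal H$.* Put $Z_k=1-z_k(1-e^{-d_k})\ge1/e$. Signal $k$ lowers $\mathcal H$ by exactly

$$-\frac{z_k(1-e^{-d_k})}{Z_k}(\mathcal H+\log z_k)-\frac{d_kz_ke^{-d_k}}{Z_k}-\log Z_k .$$

We have $d_k=v+O(z_k)+o(1)$ and $\sum_kz_k(\mathcal H+\log z_k)=0$. The sum over $k$ is therefore

$$1-e^{-v}-ve^{-v}+O\Big(\sum_kz_k^2\big(1+\mathcal H+|\log z_k|\big)\Big)+o(1).$$

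The leading constant is positive and $\mathcal H\le\log R$. Jensen's inequality, with weights proportional to $z_k^2$, gives $\sum_kz_k^2|\log z_k|\le(\log R)\sum_kz_k^2$. Thus

$$-\mathcal D\mathcal H\ge c_1-C_1(\log R)\sum_kz_k^2.\tag{12}$$

*Drift of $Y_k$.* Signal $k$ lowers $Y_k$ by $d_k$. By concavity of the logarithm, a signal $l\notin\{0,k\}$ raises it by at most $d_lz_l/(1-z_k)$. Since $\chi_l\ge z_k$, we have $d_l\le g(1/z_k)-g(0)$. Hence

$$\mathcal DY_k\le g(1/z_k)-g(1/\chi_k)+g(b/\chi_k)-g(0).$$

Let $c_2=(g_0(3)-g_0(3/2))/2$ and $Y^*=2+2/c_2$. Choose $B\ge\max\{Y^*,2/\delta\}$ large and then $b$ small. There are two ranges.

- If $1\le Y_k\le B+3$, the bound converges uniformly to $g(1/z_k)-g(1/(1-z_k))$ as $b\to0$. Since $z_k>2/3$, we get $\mathcal DY_k\le-c_2$.
- If $Y_k>B+3$, then $g(b/\chi_k)\le0$ and the remaining terms are close to $-\delta$. Thus $\mathcal DY_k\le-\delta/2$.

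Let $\phi(Y)=\int_{-\infty}^Y\min\{(y-2)_+,B\}\,dy$. The jumps of $Y_k$ have size at most one, and their squares sum to at most two over all signals. Therefore

$$\mathcal D\phi(Y_k)\le\phi'(Y_k)\mathcal DY_k+\mathbb I\{1\le Y_k\le B+3\}\le\begin{cases}0,&Y_k<1,\\2z_k^2,&1\le Y_k\le Y^*,\\-1,&Y_k>Y^*.\end{cases}\tag{13}$$

*Conclusion.* Choose $c_3>0$ such that $s(z)\ge6c_3z^2$ whenever $\log(z/(1-z))\le Y^*$. Define

$$F=U-c_3\sum_k\phi(Y_k)-\frac{c_3}{C_1\log R}\mathcal H .$$

At most one $Y_k$ is positive. Whether or not it exceeds $Y^*$, (11)–(13) give

$$\mathcal DF\ge\frac{c_1c_3}{C_1\log R}-\frac1R,$$

which is positive for large $R$.

With all parameters fixed, $F$ is Lipschitz in the log odds. The increments of the log odds are bounded and uniformly continuous in $\zeta$. Hence $F$ has bounded increments, and its drift is bounded below by a positive constant when $\zeta(\theta)$ is small. Since $F\le-\log\zeta(\theta)$, this holds whenever $F$ exceeds some level $F_0$.

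Starting from uniform priors, a long run of signal $0$ keeps $z$ uniform and makes $F$ arbitrarily large. From a sufficiently large value, the Azuma–Hoeffding inequality and a union bound over dates show that, with positive probability, $F$ stays above $F_0$ and diverges. On that event $\zeta_t(\theta)\to0$, and so $\mu_{it}(\theta)\to0$ for all $i$. *Q.E.D.*
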